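# Exact Job Scheduling and Chores Allocation with Few Cost Types, up to Polylogarithmically Many Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider assigning $m$ indivisible chores (jobs) to $n\le m$ agents (machines) when no threshold may be exceeded, but a few chores may stay unassigned. Even for identical machines, the standard rounding methods leave polynomially many jobs.

We give a polynomial-time algorithm that schedules all but $O(\log^2 n\log m)$ jobs on identical machines within the optimal makespan. This is a guarantee of the Karmarkar–Karp kind in which the loss is counted in single items instead of whole bins. With one more factor of $\log m$, the same holds for related machines, and for multiple knapsack with the loss measured in units of the largest profit.

For additive chores, if the agents use $r$ cost functions up to scaling and renaming of chores, we allocate all but $O(r\log^2 n\log m)$ chores in polynomial time so that no agent exceeds her maximin share. We also disprove the conjecture of Huang and Segal-Halevi on the monotonicity of First Fit Decreasing.

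## 1 Introduction

This paper is about dividing $m$ chores among $n$ agents with additive costs. The *maximin share* (MMS) of an agent is the optimal makespan of the chores on $n$ identical machines that have her cost function. An allocation is considered fair if nobody's cost is above her share.

There are two obstacles. Meeting the share is NP-hard even for identical agents, and with two different cost functions a fair allocation may not exist [EG26]. The usual response is to enlarge every threshold. Huang and Segal-Halevi [HS23] showed that a factor of $13/11$ suffices, by reducing their allocation algorithm to the MultiFit algorithm for job scheduling. They asked which other scheduling methods carry over to chores.

One can instead keep the thresholds exact and leave some chores unassigned [MW26, LWZ26]. The natural scheduling method here is the rounding of Karmarkar and Karp [KK82a], which packs everything using polylogarithmically many extra bins. But a bin can contain many jobs. When $m=n^2$, giving up a single typical bin is no better than removing one job from every machine. Can the loss be reduced from a few *bins* to a few *jobs*?

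We show that it can, and that the guarantee carries over to chores allocation with few cost types.

### 1.1 Our contribution

Throughout, $2\le n\le m$, input costs are non-negative integers, and all algorithms are deterministic.

**Theorem 1.** *In polynomial time, one can schedule all but $O(\log^2 n\log m)$ jobs on $n$ identical machines with makespan at most the optimal makespan of all $m$ jobs. For related machines the bound is $O(\log^2 n\log^2 m)$. If every machine's cost function is proportional to one of $r$ functions, it is $O(r\log^2 n\log^2 m)$.*

The method also handles arbitrary capacities and profits.

**Theorem 2.** *For multiple knapsack with $n$ knapsacks, $m$ items and largest item profit $w_{\max}$, one can find in polynomial time a feasible packing of profit at least $\mathrm{OPT}-O(\log^2 n\log^2 m)\,w_{\max}$.*

For maximin shares only the sorted cost vectors matter, so the agents in the next theorem may all rank the chores differently.

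**Theorem 3.** *Suppose that every agent's sorted cost vector is proportional to one of $r$ vectors. In polynomial time, one can allocate all but $O(r\log^2 n\log m)$ chores so that every agent's cost is at most her MMS.*

These theorems are proved in Section 7. They all follow from one rounding theorem for the configuration LP (Theorem 5). The bound in Theorem 3 is linear in $r$, so it does not settle the case in which all agents have different types.

Our last result is independent of the others. Conjecture 1 of [HS23] would imply that once First Fit Decreasing (FFD) succeeds with a bin size of at least $8/7$ times the MMS, it succeeds with every larger size.

**Theorem 4.** *For $n=789$ and every $\alpha\in[8/7,7/6)$, there is an instance in which FFD allocates all chores with bin size $\alpha\cdot\mathrm{MMS}$ and fails with a larger bin size.*

The example is given in Section 8.

### 1.2 Related Work

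**Job scheduling.** Makespan on identical machines can be approximated within a factor $1+\epsilon$ [HS87], and within an additive $\epsilon$ times the largest job [BRVW21]. For exact capacities, we know of three earlier kinds of guarantee.

- Rounding the assignment LP loses up to one job per machine [LST90, ST93].
- Approximation schemes for multiple knapsack lose an $\epsilon$ fraction of the profit, for fixed $\epsilon$ [Kel99, CK05].
- Bin packing algorithms use $O(\log^2 n)$ extra bins [KK82a], improved to $O(\log n)$ in [HR17]. Deleting the least populated bins then loses $O((m/n)\log n)$ jobs.

For $m=n^2$, none of these bounds is smaller than order $n$, while Theorem 1 gives $O(\log^3 n)$.

A recent preprint [OAI26] shows that, for every constant $c$, it is NP-hard to distinguish instances that fit in $n$ bins from instances that need more than $n+c$. Each rejected job can be given its own bin. Thus that result rules out a constant bound in Theorem 1, unless P = NP.

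**Chores.** The MMS ratio was improved from $11/9$ [HL21] to $13/11$ [HS23]. It tends to $1$ as $n$ grows [LLTWZ26], but is at least $1+\Omega(1/\log n)$ for large $n$ [FG26]. An instance with four agents and two cost functions forces a ratio of $31/30$ [EG26].

For exact shares, Ma and Wu [MW26] showed that discarding $n-3$ chores suffices when $n\ge4$, and asked how far this number can be reduced. Lin, Wu and Zhou [LWZ26] obtained $o(n)$. Unlike Theorem 3, these two results allow any number of types.

### 1.3 Overview of the Technique

The outer loop follows [KK82a]. In each round we preserve a few prefix counts of a fractional solution and move to a vertex, halving the number of fractional machines. Similar prefix rounding appears in [EPR13, LLTWZ26].

The new ingredient is a way to pay for the rounding error. We define a quantity called the *spread* of the job sizes at a given scale. Small spread means that the error has small volume. Large spread supplies many pairs of jobs with nearby sizes, and exchanging the members of such pairs lets us fill machines very accurately. The use of pair differences recalls the differencing method for number partitioning [KK82b]. At the first scale with small spread, we have both benefits.

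## 2 Preliminaries

### 2.1 Agents and Chores

Let $\mathcal M$ be the set of chores. Agent $i$ has an additive cost function $v_i$ and a threshold $h_i\ge 0$. A *partial allocation* consists of disjoint bundles $A_1,\dots,A_n\subseteq\mathcal M$. It is *feasible* if $v_i(A_i)\le h_i$ for all $i$. The share $\mathrm{MMS}_i$ is the minimum of $\max_k v_i(B_k)$ over all partitions $(B_1,\dots,B_n)$ of $\mathcal M$.

**Definition 1 (Types).** An instance has *$r$ types* if there are functions $u_1,\dots,u_r$ such that $v_i=\alpha_i u_{a(i)}$ for every agent $i$, where $\alpha_i>0$. Thresholds are *equal within types* if $h_i/\alpha_i$ depends only on $a(i)$.

The *ordered version* of an instance has chores $1,\dots,m$, where chore $j$ costs agent $i$ her $j$-th largest original cost.

**Lemma 1 ([BL16, HL21]).** *A partial allocation of the ordered version can be converted in polynomial time into a partial allocation of the original instance, with the same number of chores and no larger cost for any agent.*

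*Proof.* For $j=m,\dots,1$, let the owner of $j$ take her cheapest remaining original chore. If $j$ has no owner, discard any remaining chore. Since $j$ chores remain at this step, the owner pays at most her $j$-th largest cost. ∎

### 2.2 The Configuration LP

**Definition 2 (Fractional allocation).** A *fractional allocation* gives each agent $i$ an explicitly listed rational probability distribution on bundles of cost at most $h_i$. For every chore $c$, the sum $z_c$ over the agents of the probability of receiving $c$ must be at most $1$. Given weights $w_c\ge0$, its *value* is $\sum_c w_cz_c$.

Maximizing the value is the configuration LP. Its dual separation problem is knapsack, which has an FPTAS. Hence a solution within a factor $1-\delta$ of optimal can be computed in time polynomial in the input size and $1/\delta$ [FGMS11]. The optimum is at most $m\,w_{\max}$, so $\delta=1/m$ gives the following.

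**Lemma 2.** *A fractional allocation whose value is at least the LP optimum minus $w_{\max}$ can be computed in polynomial time.*

### 2.3 Profiles and Patterns

For a single cost function, we describe fractional sets of chores by their sizes alone.

**Definition 3 (Profile).** Place non-negative masses on finitely many sizes in $(0,1]$. Their *profile* is the function $\mu$ on $[0,1]$ for which $\mu(t)$ is the mass on sizes strictly larger than $t$. Its *volume*, or total size, is
$$\operatorname{vol}(\mu)=\int_0^1\mu(t)\,dt .$$
A *pattern* is an integer-valued profile. We identify it with a multiset of sizes, called *slots*.

Thus profiles are exactly the non-increasing, right-continuous step functions that vanish at $1$. The total mass is $\mu(0)$, and the mass in $(a,b]$ is $\mu(a)-\mu(b)$. Inequalities between functions are pointwise.

We use two simple facts. First, $\lceil\mu\rceil$ is a pattern of volume at most $\operatorname{vol}(\mu)+1$. Second, if $P\le P'$ are patterns, then the $j$-th largest slot of $P$ is no larger than the $j$-th largest slot of $P'$.

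## 3 From One Cost Function to Several

Our main technical result is the following.

**Theorem 5 (Rounding).** *Given an instance with $r$ types, non-negative weights and a fractional allocation, one can compute in polynomial time*

- *a set $S\subseteq\mathcal M$ whose weight is at least the value of the fractional allocation, and*
- *a feasible partial allocation containing all but $O(r\log^2 n\log^2 m)$ chores of $S$.*

*If thresholds are equal within types, the bound is $O(r\log^2 n\log m)$.*

In this section we reduce it to a statement about one cost function, with the loss measured in volume.

**Proposition 1.** *Consider at most $n$ machines with capacities $h_i\in[H,2H]$, where $H>0$. Each has a distribution on patterns of volume at most $h_i$. Let $\mu$ be the sum of their expected profiles, and suppose that $\mu(0)\le m$. In polynomial time one can compute patterns $P_i$ and an overflow pattern $W$ such that*
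$$\operatorname{vol}(P_i)\le h_i,\qquad \mu\le\sum_iP_i+W,\qquad \operatorname{vol}(W)=O(\log^2n\log m).$$

*Proof of Theorem 5 from Proposition 1.* Rescale costs and thresholds so that all agents of type $a$ have cost function $u_a$.

**1. Dividing the chores among the types.** This step is the rounding of [ST93], applied to types. Let $z_{ac}$ be the total probability with which agents of type $a$ receive $c$. For each $a$, order the chores by non-increasing $u_a$. Consider the polytope of vectors $y\ge0$ satisfying
$$\sum_a y_{ac}\le1\quad\text{for every } c,\qquad \sum_{c\in I}y_{ac}\le\Big\lceil\sum_{c\in I}z_{ac}\Big\rceil\quad\text{for every } a \text{ and every prefix } I \text{ of its order}.$$
The constraints form two laminar families, so the polytope is integral [Sch03]. It contains $z$. A vertex of maximum weight therefore gives disjoint sets $S_1,\dots,S_r$ whose union $S$ has the required weight. We now treat each type $a$ separately.

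**2. Choosing the unit.** Let $V$ be an integer bound on the overflow volume in Step 3. This bound does not depend on the costs. Put $D=3V+1$.

If $S_a$ has at most $D$ chores of positive cost, discard them and assign the rest arbitrarily. Otherwise, rescale so that the $D$-th largest chore of $S_a$ costs $1$, and lower all larger costs to $1$. Within $S_a$, this truncation affects only the $D$ largest chores. Chores of cost zero can be assigned anywhere, and we ignore them.

Every bundle of the fractional allocation is now a pattern that respects its owner's threshold. Let $\mu$ be the sum of the expected profiles of type $a$. Then $\mu(0)\le m$, and by Step 1 the profile of $S_a$ is at most $\lceil\mu\rceil$.

**3. Packing.** Every bundle has volume at most $m$, so we may cap the thresholds at $m$. Agents with threshold below $1/n$ have total expected volume at most $1$. We give them empty patterns and put the ceiling of their total expected profile in the overflow.

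The other agents form $O(\log m)$ groups, with thresholds within a factor $2$ in each group. If thresholds are equal within types, there is at most one group. Apply Proposition 1 to each group. The total overflow $W$ has volume at most $V$, where $V=O(\log^2n\log^2m)$ in general and $V=O(\log^2n\log m)$ for one group.

The function $\sum_iP_i+W$ is integer-valued, so it is at least $\lceil\mu\rceil$. Hence each chore of $S_a$ can be placed in its own slot of at least its size.

**4. Emptying the overflow.** The $D$ largest chores have size $1$, so at most $V$ of them are in $W$. Discard all $D$ of them. This opens at least $2V+1$ spaces of size $1$ in the agents' bundles.

The remaining overflow chores have size at most $1$ each and total size at most $V$. First Fit packs them into these spaces, since all but one of the spaces it uses are more than half full. Every allocated chore has its true cost, so the allocation is feasible. At most $D$ chores are lost per type. ∎

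## 4 Proof Overview

It remains to prove Proposition 1. Two extreme cases explain the argument.

Suppose that there are only a few distinct sizes. A vertex of the LP then has only a few fractional machines, and we can afford to waste one unit on each. Suppose instead that the sizes are plentiful and spread smoothly over $(0,1]$. Then exchanges of nearby sizes fill each machine to within $1/n$, and the LP is not needed.

In general, we examine the scales $1,\frac12,\frac14,\dots$ and stop at the first scale $g$ at which the sizes are concentrated. We select $O(\log m/g)$ machines that hold a representative sample of the mass, and round most of the other machines. The sample absorbs the error by enlarging some of its slots, which takes little volume because the sizes are concentrated at scale $g$.

The sample is then repacked from scratch. Its sizes are spread out at all larger scales, so this wastes only $O(g)$ per machine, and $O(\log m)$ in total.

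Throughout the proof, let
$$\ell=\lfloor\log_2m\rfloor+2,\qquad R=\lfloor\log_2n\rfloor+1 .$$

## 5 Depth and Spread

A *level* is one of the numbers $1,\frac12,\frac14,\dots$. The *cells* of level $x$ are the intervals $(0,x],(x,2x],\dots,(1-x,1]$.

**Definition 4 (Depth and spread).** Let $\mu$ be a profile and $(a,b]$ a cell of level $x$. For $t\in[a,b)$, the *depth* is
$$d_x\mu(t)=\begin{cases}\min\{\mu(t)-\mu(b),\ \mu(a)-\mu(t)\}&\text{if } a>0,\\ \mu(t)-\mu(b)&\text{if } a=0.\end{cases}$$
We set $d_x\mu(1)=0$. The *spread* at level $x$ is $\sigma_x(\mu)=\int_0^1d_x\mu(t)\,dt$.

The depth is the smaller of the masses on the two sides of $t$ within its cell. The lowest cell behaves as if it had an unlimited supply of slots of size zero.

**Lemma 3.** *Let $\mu,\nu$ be profiles and $x$ a level.*

*(a) $\sigma_x(\mu+\nu)\ge\sigma_x(\mu)$ and $\sigma_x(\lceil\mu\rceil)\ge\sigma_x(\mu)-1$.*

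*(b) $\mu+d_x\mu$ is a profile.*

*Proof.* (a) Adding $\nu$ does not decrease the mass of any interval. Taking the ceiling changes that mass by less than $1$.

(b) On $[a,b)$ with $a>0$, the function equals $\min\{2\mu(t)-\mu(b),\mu(a)\}$. This is non-increasing and lies between $\mu(b)$ and $\mu(a)$. On $[0,x)$ it equals $2\mu(t)-\mu(x)$, which is non-increasing and at least $\mu(x)$. So it is non-increasing on $[0,1]$. It is also a right-continuous step function that vanishes at $1$. ∎

Next we show that large spread permits an almost perfect packing.

**Lemma 4 (Tuning).** *Consider $k\ge1$ machines with capacities $h_i\in[H,2H]$, and a level $g$ with at most $R$ levels above it. Let $Q$ be a pattern and $E\ge0$. Suppose that*
$$\operatorname{vol}(Q)\le\sum_ih_i+E,\qquad \sigma_x(Q)\ge R(21kx+1)\quad\text{for every level } x>g .$$
*Then $Q$ can be split in polynomial time into patterns $P_i$ of volume at most $h_i$ and an overflow of volume at most $3E+2gk+1$.*

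*Proof.* If $E>Hk$, then $\operatorname{vol}(Q)\le3E$ and we put everything in the overflow. So assume that $E\le Hk$, which gives $\operatorname{vol}(Q)\le3Hk$.

**1. Forming pairs.** Sort the slots and deal them cyclically into $R$ parts. If an interval contains $s$ slots of $Q$, it contains at least $s/R-1$ slots of each part. Thus each part has spread at least $21kx$ at every level $x>g$. Reserve a different part for each such level.

In the part for level $x$, pair every slot of the lowest cell with a dummy slot of size zero. In each other cell, pair the largest slot with the smallest, the second largest with the second smallest, and so on.

The *width* of a pair is the difference of its sizes, and is at most $x$. The number of pairs with one size above $t$ and the other at most $t$ is exactly the depth of the part at $t$. Hence the total width equals the spread of the part, which is at least $21kx$.

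**2. Forming kits.** We build $7k$ disjoint *kits*. For each level $x>g$, each kit takes pairs of that level until their total width reaches $2x$. It takes width less than $3x$, so there are enough pairs.

Keep the $k-1$ kits of least volume. Each has volume at most $H/2$, since otherwise more than $6k$ kits would have volume above $H/2$. All slots of $Q$ outside the retained kits are called *free*.

**3. Filling the machines.** For $i=1,\dots,k$, do the following, treating kits $0$ and $k$ as empty.

1. Give machine $i$ the unused slots of kit $i-1$ and the smaller slot of every pair in kit $i$. Its load is at most $H$.
2. Add free slots as long as one fits.
3. Go through the pairs of kit $i$, from the highest level to the lowest. Replace the smaller slot by the larger one whenever the capacity allows.

The free slots that remain at the end form the overflow. If there are none, we are done. Otherwise every machine has unused capacity less than $1$ after its second step.

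Let $i<k$. We claim that its unused capacity is at most $x$ after the pairs of level $x$ are processed. By induction it is at most $2x$ beforehand. If some exchange is refused, it is less than $x$. If all are made, it falls by at least $2x$. This proves the claim.

So each of the first $k-1$ machines ends with unused capacity at most $2g$. This also holds when $g=1$ and the kits are empty. The last machine has unused capacity less than $1$. The overflow therefore has volume at most $E+2gk+1$. ∎

## 6 Halving the Number of Fractional Machines

In this section, $A$ is a set of $q\le n$ machines with distributions on feasible patterns. Their expected profiles are $\mu_i$. We write $\mu=\sum_{i\in A}\mu_i$ and assume that $\mu(0)\le m$. For a level $g$, define
$$\rho(g)=\frac{18\ell}{gq}.$$

### 6.1 A representative sample

**Lemma 5.** *Suppose that $\rho=\rho(g)<1$. In polynomial time one can find a set $K\subseteq A$ with $18\ell/g\le|K|\le27\ell/g$ and a profile $\kappa=\sum_{i\in K}\lambda_i\mu_i$ with $0<\lambda_i\le1$, such that*
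$$\frac\rho2\,d_x\mu-1\ \le\ d_x\kappa\ \le\ 2\rho\,d_x\mu+1\qquad\text{for every level } x\ge g. \tag{1}$$

*Proof.* For each cell $(a,b]$ of a level $x\ge g$, consider the two chains of intervals $(t,b]$ and $(a,t]$, with $t\in[a,b)$. Identify intervals that contain the same sizes of positive mass.

Divide each chain into bands, according to whether the $\mu$-mass lies in $[0,1)$, $[1,2)$, $[2,4)$, and so on. There are at most $\ell$ bands. Mark the smallest and the largest interval of each band. There are fewer than $2/g$ cells in total, so at most $8\ell/g$ intervals are marked.

Consider the vectors $\lambda\in[0,1]^A$ such that $\sum_i\lambda_i=\rho q$ and $\sum_i\lambda_i\mu_i$ gives every marked interval exactly $\rho$ times its $\mu$-mass. The constant vector $\rho$ is feasible. Take a vertex of this polytope and let $K$ be its support. At most $8\ell/g+1\le9\ell/g$ coordinates are fractional. Since $\rho q=18\ell/g$, the bounds on $|K|$ follow.

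Every interval in a chain lies between the two marked intervals of its band. If its $\mu$-mass is $s\ge1$, its $\kappa$-mass is therefore between $\rho s/2$ and $2\rho s$. If $s<1$, its $\kappa$-mass is in $[0,1)$. In both cases the $\kappa$-mass is between $\rho s/2-1$ and $2\rho s+1$. Inequality (1) now follows from the definition of depth. ∎

### 6.2 Rounding the other machines

**Lemma 6.** *Suppose that $\rho=\rho(g)<1$. Let $A'\subseteq A$ have total expected profile $\mu'$. In polynomial time one can change the distributions of $A'$, without enlarging their supports, so that at most $q/2$ of them use more than one pattern. The new total $\mu''$ satisfies $\mu''(0)=\mu'(0)$ and*
$$\mu''\ \ge\ \mu'-\frac\rho4\,(1+d_g\mu). \tag{2}$$

*Proof.* Let $\gamma=\rho/4$. Let $X\subseteq[0,1)$ consist of the multiples of $g$ and the sizes with positive $\mu$-mass in this range. All functions in (2) change only at points of $X$ or at $1$, so it suffices to prove (2) on $X$.

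For a cell $(a,b]$ of level $g$, classify the points $t\in X\cap[a,b)$ by the two integers
$$\big\lfloor\log_{1+\gamma}(1+\mu(t)-\mu(b))\big\rfloor\quad\text{and}\quad\big\lfloor\log_{1+\gamma}(1+\mu(a)-\mu(t))\big\rfloor .$$
Both are monotone in $t$. Both lie in $[0,\ell/\gamma]$, because $\log_2(1+\gamma)\ge\gamma$. So each cell has at most $2\ell/\gamma+1$ classes.

The *checkpoints* are the largest point of each class, together with $0$. Their number is at most
$$\frac1g\Big(\frac{8\ell}\rho+1\Big)+1\ \le\ \frac{9\ell}{g\rho}\ =\ \frac q2 .$$

Consider all choices of distributions, within the present supports, whose total expected profile equals $\mu'$ at every checkpoint. A vertex of this polytope has at most $|A'|+q/2$ positive variables. Every machine has at least one, so at most $q/2$ machines have more than one.

Let $t\in X\cap[a,b)$, and let $t^+\ge t$ be the largest point of its class. Since both integers agree at $t$ and $t^+$,
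$$\mu(t)-\mu(t^+)\ \le\ \gamma\big(1+\min\{\mu(t)-\mu(b),\ \mu(a)-\mu(t)\}\big)\ \le\ \gamma\,(1+d_g\mu(t)).$$
Finally, $\mu'$ has no more mass than $\mu$ in $(t,t^+]$, so
$$\mu''(t)\ \ge\ \mu''(t^+)=\mu'(t^+)\ \ge\ \mu'(t)-\big(\mu(t)-\mu(t^+)\big).$$
This proves (2). ∎

### 6.3 The reduction

*Proof of Proposition 1.* We proceed in rounds. Let $A$ be the set of $q$ machines that have no final pattern yet, and let $\mu$ be their total expected profile.

Put $L=150R$, and call a level $x$ *rich* if $\sigma_x(\mu)\ge Lqx$. Let $g$ be the largest level that is not rich or satisfies $\rho(g)\ge1$. Every level $x>g$ is rich and satisfies $qx>18\ell$. In particular, there are at most $R$ such levels.

**Case 1: $\rho(g)\ge1$.** Apply Lemma 4 to all of $A$, with $Q=\lceil\mu\rceil$ and $E=1$. Its hypothesis holds because, for $x>g$,
$$\sigma_x(Q)\ge Lqx-1\ge R(21qx+1).$$
Since $gq\le18\ell$, the overflow has volume $O(\ell)$. Every machine now has a final pattern, and we stop.

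**Case 2: $\rho=\rho(g)<1$.** In this case $g$ is not rich. Take $K$ and $\kappa$ from Lemma 5, and let $k=|K|$ and $\mu_K=\sum_{i\in K}\mu_i$. Apply Lemma 6 to $A'=A\setminus K$, obtaining $\mu''$. Define
$$\pi=\mu_K+\tfrac12\,d_g\kappa=\tfrac12\kappa+(\mu_K-\kappa)+\tfrac12(\kappa+d_g\kappa).$$
The three terms on the right are profiles, the last by Lemma 3(b). So $Q=\lceil\pi\rceil$ is a pattern. We verify three properties.

*It absorbs the rounding error.* By (1) and (2),
$$Q+\mu''\ \ge\ \Big(\mu_K+\frac\rho4d_g\mu-\frac12\Big)+\Big(\mu'-\frac\rho4d_g\mu-\frac14\Big)\ \ge\ \mu-1. \tag{3}$$

*It has little extra volume.* Each $\mu_i$ has volume at most $h_i$. Since $g$ is not rich, $\rho\,\sigma_g(\mu)<\rho Lqg=18\ell L$. The upper bound in (1) gives
$$\operatorname{vol}(Q)\ \le\ \operatorname{vol}(\mu_K)+\tfrac12\sigma_g(\kappa)+1\ \le\ \sum_{i\in K}h_i+18\ell L+2 .$$

*It has large spread above $g$.* Let $x>g$. The bounds on $|K|$ give $\rho q\ge2k/3$ and $kx\ge1$. By Lemma 3(a), inequality (1) and the richness of $x$,
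$$\sigma_x(Q)\ \ge\ \tfrac12\sigma_x(\kappa)-1\ \ge\ \frac\rho4Lqx-2\ \ge\ 25Rkx-2\ \ge\ R(21kx+1).$$

We can therefore apply Lemma 4 to $K$ and $Q$ with $E=18\ell L+2$. Since $gk\le27\ell$, the overflow has volume $O(\ell R)$. Add one slot of size $1$ to it, to cover the deficit in (3).

The machines of $K$ now have final patterns. So do the machines of $A'$ whose distribution uses a single pattern. At most $q/2$ machines remain, and their total mass is at most $\mu''(0)\le m$. By (3), the new final patterns, the new overflow and the remaining expected profiles add up to at least $\mu$.

**Total overflow.** There are at most $R$ rounds. Summing over them gives the required inequality, with $\operatorname{vol}(W)=O(\ell R^2)=O(\log^2n\log m)$.

**Run-time.** Each round uses $O(n)$ cells, a pattern $Q$ with $O(m)$ slots, and at most two linear programs of polynomial size. Only the probabilities computed in Lemma 6 pass to the next round. That program has an integer matrix whose entries count slots of input patterns. By Cramer's rule, a round multiplies the common denominator of the probabilities by an integer whose length is polynomial in the original input size. Hence all numbers have polynomial length. ∎

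This completes the proof of Theorem 5.

## 7 Algorithms for Scheduling and Maximin Shares

*Proof of Theorem 1.* Give all jobs weight $1$. For an integer $T$, run the algorithm of Lemma 2 with all thresholds equal to $T$. Say that $T$ is *accepted* if the returned value is at least $m-1$. Every $T$ that is at least the optimal makespan is accepted, including $T=v_1(\mathcal M)$. Regard $-1$ as rejected.

Binary search finds an accepted $T$ such that $T-1$ is rejected; this does not require acceptance to be monotone. The optimal makespan is an integer larger than $T-1$, so it is at least $T$.

Apply Theorem 5 to the fractional allocation found at $T$. The set $S$ has at least $m-1$ jobs, which gives the bound for $r$ types. Related machines have one type. Identical machines have one type and equal thresholds. ∎

*Proof of Theorem 2.* The knapsacks are agents of one type, with their capacities as thresholds and the profits as weights. The LP optimum is at least $\mathrm{OPT}$. Lemma 2 loses at most $w_{\max}$, and Theorem 5 loses $O(\log^2n\log^2m)$ items of profit at most $w_{\max}$ each. ∎

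*Proof of Theorem 3.* By Lemma 1 we may work with the ordered version, which has $r$ types. Take $u_a$ to be the cost function of one agent of type $a$.

Run the binary search above on $n$ identical machines with costs $u_a$. It returns a threshold $T_a$ that is at most the MMS of $u_a$, and a fractional allocation of value at least $m-1$. Let $\mathcal D_a$ be the average of its $n$ distributions. A bundle drawn from $\mathcal D_a$ costs at most $T_a$, contains each chore with probability at most $1/n$, and has expected cardinality at least $(m-1)/n$.

Give each agent $i$ the distribution $\mathcal D_{a(i)}$ and the threshold $\alpha_iT_{a(i)}\le\mathrm{MMS}_i$. This is a fractional allocation of value at least $m-1$, with thresholds equal within types. Theorem 5 completes the proof. ∎

## 8 Monotonicity of First Fit Decreasing

FFD fills one bin at a time. It scans the remaining chores from largest to smallest and inserts each chore that fits.

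In [HS23], FFD is called *weakly monotone* for $\alpha$ and $n$ if success with bin size $\alpha\cdot\mathrm{MMS}$ always implies success with every larger size. Conjecture 1 of that paper asserts a stronger property for all $n\ge2$ and $\alpha\ge8/7$, so Theorem 4 refutes it. Our example consists of sixty copies of Friesen's instance [Fri84] and four more chores.

*Proof of Theorem 4.* Let $\tau=66\alpha$, so that $75<\tau<77$. Choose a rational $z$ with $\tau/2<z<\min\{38.5,\ \tau-37\}$. The chores are as follows; scaling makes the costs integers.

| Cost | 66 | 40 | $z$ | 25 | 24 | 17 | 16 | 13 |
|---|---|---|---|---|---|---|---|---|
| Number | 1 | 480 | 2 | 480 | 120 | 120 | 180 | 961 |

They fit in $783$ bundles of cost at most $66$: take $480$ bundles $\{40,13,13\}$, $180$ bundles $\{25,25,16\}$, $120$ bundles $\{25,24,17\}$, and the bundles $\{66\}$, $\{z,13\}$ and $\{z\}$. One chore costs $66$, so the MMS for $n=789$ is exactly $66$.

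The table shows the bins that FFD opens, in order, for the sizes $\tau$ and $2z>\tau$.

| Bin size $\tau$ | Bin size $2z$ |
|---|---|
| $1\times\{66\}$ | $1\times\{66\}$ |
| $480\times\{40,25\}$ | $480\times\{40,25\}$ |
| $2\times\{z,24,13\}$ | $1\times\{z,z\}$ |
| $39\times\{24,24,24\}$, then $\{24,17,17,17\}$ | $40\times\{24,24,24\}$ |
| $29\times\{17,17,17,17\}$, then $\{17,16,16,16\}$ | $30\times\{17,17,17,17\}$ |
| $44\times\{16,16,16,16\}$, then $\{16,13,13,13,13\}$ | $45\times\{16,16,16,16\}$ |
| $191\times\{13,13,13,13,13\}$ | $192\times\{13,13,13,13,13\}$ |

Each column has $789$ bins. The left one contains all the chores. The right one omits a chore of cost $13$. ∎

## 9 Future Work

The main question is whether the factor $r$ in Theorem 3 can be removed. Our tuning step moves volume freely between machines, which requires a common cost function. With many cost functions, a bundle that is cheap for its owner may be expensive for every agent in the sample.

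It would also be useful to remove the dependence on $m$, and to find the right power of the logarithm. A bound of $O(\log n)$ jobs for identical machines would contain the bin packing bound of [HR17].

## References

[BL16] S. Bouveret and M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*, 2016.

[BRVW21] M. Buchem, L. Rohwedder, T. Vredeveld and A. Wiese. Additive approximation schemes for load balancing problems. *ICALP*, 2021.

[CK05] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[EG26] T. Ezra and T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085.

[EPR13] F. Eisenbrand, D. Pálvölgyi and T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Trans. Algorithms*, 2013.

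[FG26] U. Feige and V. Grinberg. Asymptotic inapproximability bounds for MMS allocations. arXiv:2612.06238.

[FGMS11] L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.*, 2011.

[Fri84] D. Friesen. Tighter bounds for the MULTIFIT processor scheduling algorithm. *SIAM J. Comput.*, 1984.

[HL21] X. Huang and P. Lu. An algorithmic framework for approximating maximin share allocation of chores. *EC*, 2021.

[HR17] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.

[HS87] D. Hochbaum and D. Shmoys. Using dual approximation algorithms for scheduling problems. *J. ACM*, 1987.

[HS23] X. Huang and E. Segal-Halevi. A reduction from chores allocation to job scheduling. *EC*, 2023. arXiv:2302.04581.

[Kel99] H. Kellerer. A polynomial time approximation scheme for the multiple knapsack problem. *RANDOM-APPROX*, 1999.

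[KK82a] N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

[KK82b] N. Karmarkar and R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.

[LLTWZ26] Z. Lin, S. Liu, B. Tao, X. Wu and Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052.

[LST90] J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 1990.

[LWZ26] Z. Lin, X. Wu and S. Zhou. Best-of-many-worlds MMS allocation for chores with sublinear disposals. arXiv:2611.04884.

[MW26] S. Ma and X. Wu. MMS allocation for chores with item disposals. arXiv:2610.25320.

[OAI26] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

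[ST93] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 1993.
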